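\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\title{The Bethe--Hessian down to the Critical Window}
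\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed expected degree $d>1$, the negative outliers of the Bethe--Hessian are known to count the informative directions of a stochastic block model. We let the model depend on the number $n$ of vertices and determine how fast $d$ may approach $1$. If the informative eigenvalues exceed the Kesten--Stigum threshold by a constant multiple of $d-1$, then the count is correct with high probability if and only if $n(d-1)^3\to\infty$. Thus it becomes correct as soon as the graph leaves the critical window of percolation. The outliers have size $(d-1)^3$, up to powers of $\log(n(d-1)^3)$. For fixed $d$, our result contains a theorem of Dong and McKenzie and lowers its tolerance from $(\log n)^{-c}$ to $n^{-1/3+o(1)}$.

The proof has two parts. We insert the edges one at a time and control the inverse of a low-rank modification of the Bethe--Hessian by martingales. We then compare different values of the parameter, using the trees that hang from long paths.
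\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), each vertex carries a hidden label, and the probability of an edge depends only on the labels of its endpoints \cite{HLL}. When the expected degree $d$ is bounded, the benchmark for estimating the labels is the Kesten--Stigum threshold. For two symmetric communities, weak recovery is possible above it \cite{Mas,MNS18} and impossible below it \cite{MNS15}. The nonbacktracking matrix reaches this threshold, as predicted in \cite{Krz} and proved in \cite{BLM}. Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed the following symmetric substitute.

\begin{definition}[Bethe--Hessian]
For a graph $G$ with adjacency matrix $A_G$ and degree matrix $D_G$, and for $t\in\bR$, put
\[
H(t,G)=(t^2-1)I+D_G-tA_G.
\]
\end{definition}

They predicted that $H(\pm\sqrt d,G)$ has one negative outlier for each planted eigenvalue of the corresponding sign beyond the threshold. Stephan and Zhu \cite{SZ} proved this for $d\ge2$, and Dong and McKenzie \cite{DM} for every fixed $d>1$. The latter authors have since identified the limits of the outliers and obtained weak recovery from the eigenvectors, again for fixed parameters \cite{DM2}.

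On $n$ vertices, however, the percolation threshold is a window of width $n^{-1/3}$. At $d=1+\delta$, the Erd\H os--R\'enyi graph has a giant component as soon as $n\delta^3\to\infty$ \cite{Bol,Luc}. We show that this is exactly the condition under which the Bethe--Hessian counts the informative directions (Theorem~\ref{thm:main}).

The existing arguments do not reach this regime. The upper bound in \cite{DM} rests on the fixed-parameter theorem of \cite{BLM}, and the lower bound uses test vectors determined by bounded neighborhoods. When $\delta\to0$, the local limit is a finite tree and does not see the giant component. In the Erd\H os--R\'enyi case the giant has order $\delta n$ vertices, its $2$-core has order $\delta^2n$, and only order $\delta^3n$ of these are branch points \cite{DKLP}. The last number may diverge arbitrarily slowly, so we cannot afford to lose even a factor of $\log n$.

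We use two ideas. The first is to build the graph in continuous time and follow the inverse $R$ of a normalized, centered Bethe--Hessian. An arriving edge $uv$ changes $R$ by approximately $t^{-1}(R_uR_v^\top+R_vR_u^\top)$, where $R_u$ is the $u$th column. As a result $R$ is nearly a martingale, and $n^{-1}\tr R^2$ evolves like the susceptibility of a random graph of mean degree $d/t^2$. For $t^2>d$ this graph is subcritical, and subcritical susceptibility is concentrated all the way to the critical window \cite{JL}. We start $R$ with a large eigenvalue in each planted direction. One process then gives both bounds on the count. Following a resolvent through edge arrivals is also the principle of the Bernoulli flow of Henheik and Knowles \cite{HK}, who treat the adjacency matrix for $d\gg(\log n)^2$.

The second idea takes us from $|t|>\sqrt d$ to $|t|=\sqrt d$. Perturbation in operator norm is too crude, because the outliers have size only about $\delta^3$. As in \cite{DM}, we eliminate pendant trees from the quadratic form, but we stop slightly before height $1/\delta$. Up to logarithmic factors, the deleted trees outweigh what remains by a factor $1/\delta$ in every part of the graph. This makes the form nearly affine in $t$.

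\section{Main result}

\subsection{The Stochastic Block Model}

Let $[n]$ be partitioned into communities $V_1,\dots,V_r$ with $|V_b|=\pi_bn$, and let $\sigma(v)$ be the label of $v$. Let $P$ be a symmetric nonnegative $r\times r$ matrix. In $G\sim\mathrm{SBM}_n(P,\pi)$, distinct vertices $u,v$ are adjacent independently with probability $p_{uv}=P_{\sigma(u)\sigma(v)}/n$.

The number $r$ is fixed, but $P$ and $\pi$ may depend on $n$. We assume that, for constants $\pi_0>0$ and $d_0$,
\begin{equation}\label{eq:model}
\pi_b\ge\pi_0\quad\text{and}\quad \sum_{b'}P_{bb'}\pi_{b'}=d\quad\text{for all }b\in[r],\qquad 1<d=d_n\le d_0.
\end{equation}
Throughout,
\[
\delta=d-1,\qquad \Lambda=n\delta^3.
\]

\subsection{Informative eigenvalues}

Let $\mu_1=d,\mu_2,\dots,\mu_r\in[-d,d]$ be the eigenvalues of $Q=P\Diag(\pi)$. Those with $\mu_i^2>d$ are called \emph{informative}, and we put $r_\pm=\#\{i:\pm\mu_i>\sqrt d\}$. Note that $r_+\ge1$. The interval $(\sqrt d,d]$ has length of order $\delta$, so the natural separation condition is that, for a constant $\epsilon_0>0$,
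\begin{equation}\label{eq:gap}
|\mu_i|\ge\sqrt d+\epsilon_0\delta\qquad\text{for every informative }\mu_i.
\end{equation}
This is automatic for fixed parameters. The other eigenvalues may lie anywhere in $[-\sqrt d,\sqrt d]$.

For example, take two equal communities with $P_{12}=\alpha\delta$ and $P_{11}=P_{22}=2d-\alpha\delta$, so that $\mu_2=d-\alpha\delta$. As $\delta\to0$, condition \eqref{eq:gap} holds with $r_+=2$ for fixed $\alpha<1/2$, and with $r_+=1$ for fixed $\alpha>1/2$.

Let $\bar A=(p_{uv})_{u,v\in[n]}$, diagonal included. Then $\bar A=\Phi\Diag(\mu)\Phi^\top$, where the columns $\phi_1,\dots,\phi_r$ of $\Phi$ form an orthonormal basis of the vectors that are constant on communities. For every $f\in\bR^n$,
\begin{equation}\label{eq:l1}
\|\Phi^\top f\|^2=\sum_b\frac1{|V_b|}\Big(\sum_{v\in V_b}f_v\Big)^2\le\frac{\|f\|_1^2}{\pi_0n}.
\end{equation}

\subsection{Our result}

Write $N(t)$ and $N_\epsilon(t)$ for the numbers of eigenvalues of $H(t,G)$ in $(-\infty,0)$ and $(-\infty,-\epsilon)$. Consistency of such counts for diverging degree was studied in \cite{LL,Hw}, and bounded-degree estimates for special values of $t$ appear in \cite{MRW}. The closest result to ours is \cite[Theorem~2.1]{DM}. It states that, for fixed parameters, with high probability
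\begin{equation}\label{eq:old}
N_\epsilon(\pm\sqrt d)=N\big(\pm(\sqrt d+\epsilon)\big)=r_\pm,
\end{equation}
provided $\epsilon$ is a small constant or $\epsilon=(\log n)^{-c}$ with $0<c<1/2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds under \eqref{eq:model} and \eqref{eq:gap}.
\begin{enumerate}
\item[(i)] Suppose that $\Lambda\to\infty$ and that $\epsilon=\epsilon_n$ satisfies
\begin{equation}\label{eq:eps}
\Lambda^{-1/3}(\log\Lambda)^{C_0}\le\epsilon\le(\log\Lambda)^{-C_0}.
\end{equation}
Then, with probability $1-o(1)$,
\begin{equation}\label{eq:main}
N_{\epsilon\delta^3}(\pm\sqrt d)=N\big(\pm(\sqrt d+\epsilon\delta)\big)=r_\pm,
\end{equation}
and $H(\pm\sqrt d,G)$ has no eigenvalue below $-\delta^3(\log\Lambda)^{C_0}$. If $\inf_n\delta>0$, the upper limit in \eqref{eq:eps} may be replaced by a sufficiently small constant.
\item[(ii)] Suppose that $\Lambda$ is bounded. Then, for large $n$, with probability bounded away from zero, $H(t,G)\succeq0$ for all real $|t|\ge1$.
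\end{enumerate}
\end{theorem}

Since $r_+\ge1$, part (ii), applied along a subsequence, shows that the condition $\Lambda\to\infty$ is necessary for every sequence of models and every choice of $\epsilon$.

Beyond $\pm\sqrt d$ we locate the jumps of the count to within $O(n^{-1/3})$, with no separation condition.

\begin{theorem}\label{thm:count}
There is an absolute constant $C_1$ such that the following holds. Assume \eqref{eq:model} and $\Lambda\to\infty$, and let $t=t_n$ satisfy
\begin{equation}\label{eq:t}
\sqrt d+n^{-1/3}(\log\Lambda)^{C_1}\le|t|\le d.
\end{equation}
Then, with probability $1-o(1)$,
\[
\#\{i:\mu_i/t>1+n^{-1/3}\}\le N(t)\le\#\{i:\mu_i/t>1-n^{-1/3}\}.
\]
\end{theorem}

The negative eigenvectors also carry the planted signal.

\begin{corollary}\label{cor:vectors}
Assume \eqref{eq:model}, \eqref{eq:gap} and $\Lambda\to\infty$, and let $t=\pm(\sqrt d+\epsilon_0\delta/2)$. There is a constant $c>0$ such that, with probability $1-o(1)$, every unit vector $g$ in the negative spectral subspace of $H(t,G)$ satisfies
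\[
\sum_{i:\,\pm\mu_i>\sqrt d}\langle\phi_i,g\rangle^2\ge c\delta.
\]
These vectors are all supported on a set $W$ for which $|W|/(\delta n)$ is tight.
\end{corollary}

By \eqref{eq:l1}, an overlap of order $\delta$ is the largest possible for a unit vector supported on $O(\delta n)$ vertices.

\begin{remark}
For fixed parameters, Theorem~\ref{thm:main} gives \eqref{eq:old} for all $\epsilon$ between $n^{-1/3}(\log n)^{C}$ and a small constant. This includes $\epsilon=(\log n)^{-c}$ for every $c>0$, as anticipated in \cite[Remark~2.2]{DM}. When $\delta\to0$, we determine the size of the outliers only up to powers of $\log\Lambda$.
\end{remark}

\begin{remark}\label{rem:plugin}
We prove $N_{\epsilon\delta^3}(\pm s)=r_\pm$ simultaneously for all $s$ with $|s-\sqrt d|\le n^{-1/3}$. The average degree $\hat d$ of $G$ is within $n^{-1/3}$ of $d$ with high probability, by Chebyshev's inequality. Taking $\epsilon=\frac12\Lambda^{-1/6}$ and $\epsilon=2\Lambda^{-1/6}$, we see that the number of eigenvalues of $H(\pm\hat d^{1/2},G)$ below $-n^{-1/6}|\hat d-1|^{5/2}$ estimates $r_\pm$ consistently. This estimator uses no model parameters.
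\end{remark}

\paragraph{Conventions.}
Except in Lemmas~\ref{lem:leaf} and \ref{lem:arm} and Proposition~\ref{prop:window}, we assume $\Lambda\to\infty$ and put
\[
K=(\log\Lambda)^2.
\]
The constants $C,c>0$ may depend on $r,\pi_0,d_0,\epsilon_0$. We write $X\lesssim Y$ if $X\le K^{C'}Y$ for an absolute constant $C'$ and all large $n$, and $X=\tO(Y)$ if $|X|\lesssim Y$. The model is \emph{near-critical} if $\delta\le K^{-4}$. Passing to subsequences, we may assume that this holds for all $n$ or for none. In the second case, $1\lesssim\delta$ and $\log n\le K$.

We write $\diag S$ for the diagonal of a matrix $S$, viewed as a vector, and $\circ$ for the entrywise product. Paths are self-avoiding, and $B(v,j)$ is the ball of radius $j$ about $v$.

\section{The geometry of the graph near criticality}

Call a connected graph \emph{complex} if it has more edges than vertices. Only complex components produce negative eigenvalues. This follows from the leaf-removal computation of \cite[Section~6]{DM}, which we use in the following form.

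\begin{lemma}\label{lem:leaf}
Let $\Gamma$ be a graph and $V_0\subseteq V(\Gamma)$. Suppose that $v\mapsto\{v,v^-\}$ is a bijection from $V(\Gamma)\setminus V_0$ to the edges not contained in $V_0$. Then
\begin{equation}\label{eq:leaf}
f^\top H(t,\Gamma)f=f|_{V_0}^\top H(t,\Gamma[V_0])f|_{V_0}+\sum_{v\notin V_0}(f_{v^-}-tf_v)^2.
\end{equation}
In particular, $H(t,\Gamma)\succeq0$ for $|t|\ge1$ if $\Gamma$ has no complex component.
\end{lemma}

\begin{proof}
The left side equals $(t^2-1)\|f\|^2+\sum_{uv\in E(\Gamma)}(f_u^2+f_v^2-2tf_uf_v)$. For $v\notin V_0$, combine $(t^2-1)f_v^2$ with the term of the edge $\{v,v^-\}$. For a tree, take $V_0$ to be one vertex. For a unicyclic component, take $V_0=\emptyset$, orient the cycle, and direct all other edges towards it.
\end{proof}

We use two correlation inequalities for independent edges. The BK inequality \cite{BK} says that the probability that several increasing events occur on disjoint sets of edges is at most the product of their probabilities. The Harris inequality \cite{Har} says that decreasing events are positively correlated with each other and negatively correlated with increasing events.

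The rows of $\bar A$ sum to $d$. Hence a given tree with $j$ edges, with one vertex mapped to a prescribed place, has at most $d^j$ embeddings in $G$ in expectation. The expected number of cycles of length $j$ is at most $\tr(\bar A^j)/j\le rd^j/j$. A minimal complex graph consists of a spanning path and one further edge at each end of the path. Therefore
\begin{equation}\label{eq:bicycle}
\bE\,\#\{\text{minimal complex subgraphs with $j$ vertices}\}\le Cj^2d^j/n.
\end{equation}

The next lemma is the usual survival estimate for a near-critical branching process.

\begin{lemma}\label{lem:arm}
Let $q_j$ be the maximum over $v$ of the probability that a path of length $j$ starts at $v$. Then $q_j\le C(j^{-1}+\delta)$.
\end{lemma}

\begin{proof}
Let $d'=d+C/n$. Conditioning on $G-v$ and applying Jensen's inequality gives
\[
q_{j+1}\le1-e^{-d'q_j}\le\frac{d'q_j}{1+d'q_j/2}.
\]
By induction, $q_j^{-1}\ge\frac12\sum_{i<j}(d')^{-i}\ge c\min\{j,(d'-1)^{-1}\}$. This suffices, since $q_j=0$ for $j\ge n$.
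\end{proof}

Put $j_0=\lceil1/\delta\rceil$. By \eqref{eq:bicycle}, with probability $1-O(1/\Lambda)$,
\begin{equation}\label{eq:nosmall}
\text{$G$ has no complex subgraph with at most $3j_0$ vertices.}
\end{equation}
Let $W$ be the union of the complex components. Under \eqref{eq:nosmall}, each of them contains a path of length $3j_0$, so every vertex of $W$ starts a path of length $j_0$. By Lemma~\ref{lem:arm} and Markov's inequality, $|W|/(\delta n)$ is tight.

If the model is not near-critical, set $U=\emptyset$. If it is, put
\[
k=\Big\lfloor\frac1{K\delta}\Big\rfloor,\qquad \ell=\Big\lfloor\frac1{K^2\delta}\Big\rfloor,
\]
and let $U$ be the union of the components that contain a cycle of length at most $10k$. For $v\notin U$, the ball $B(v,4k)$ is a tree. Let $\cT_v$ be its subtree formed by $v$ and the first $2\ell$ edges of every path of length $2k$ starting at $v$.

\begin{proposition}\label{prop:geometry}
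In the near-critical case, the following hold with high probability.
\begin{enumerate}
\item[(a)] Every component in $U$ is unicyclic, and $|U|\le\delta^{-2}$.
\item[(b)] For every $v$, we have $|B(v,2k)|\le n^{1/3}/\delta$.
\item[(c)] For every $v\notin U$, the tree $\cT_v$ has at most $K$ vertices at each distance from $v$.
\item[(d)] If $v$ is the midpoint of a path of length $4k$, then $|B(v,\ell)|\ge\ell^2/K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the BK inequality, the probability that a path of length $j_0$ starts on a cycle of length at most $10k$ and shares no edge with it is at most $\sum_{j\le10k}rd^jq_{j_0}\le C/K$. Suppose that there is no such path and that \eqref{eq:nosmall} holds. If the component of such a cycle were complex, some path leaving the cycle, possibly of length zero, would be closed by a further edge onto itself or onto the cycle. This contradicts \eqref{eq:nosmall}. Moreover, every vertex of $U$ is within distance $j_0$ of such a cycle. The expected number of vertices with this property is at most
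\[
\sum_{j\le10k}rd^j\sum_{i\le j_0}d^i\le C\delta^{-2}/K.
\]

(b) We use the tree-graph bound of \cite{AN}. Any two vertices of $B(z,4k)$ are joined to $z$ by a tripod with legs of length at most $4k$. Hence $\bE|B(z,4k)|^2\le Ck^3$. Since $\max_v|B(v,2k)|^3\le\sum_z|B(z,4k)|^2$, Markov's inequality gives (b).

(c) The level sizes of $\cT_v$ are nondecreasing, so it is enough to consider distance $2\ell$. Let $j=\lceil\log\Lambda\rceil$. If (c) fails, there are $j$ paths of length $2k$ from $v$ that pass through distinct vertices at distance $2\ell$. Consider the smallest subtree containing their far endpoints. It has $j$ leaves. Its $j$ terminal segments have length at least $k$, and it has at most $j-3$ segments between branch points, each of length at most $4\ell$. After suppressing vertices of degree two, there are at most $C^j$ possible shapes. Summing over embeddings of the inner segments and using the BK inequality, we bound the failure probability by
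\[
C^jn\,(4\ell d^{4\ell})^{j-3}q_k^{\,j}\le C^j\Lambda K^{6-j}=o(1).
\]

(d) Now let $j=\lfloor\ell/2\rfloor$. Call a set of $j$ vertices \emph{thin} if fewer than $\ell^2/K$ vertices lie within distance $j$ of it. Fix such a set of $j$ vertices, explore its neighborhood, and let $Y_i$ be the number of vertices at distance $i$. Stop once at least $\ell^2/K$ vertices have been found. Before stopping, $Y_{i+1}$ is conditionally a sum of independent Bernoulli variables. Its mean is at least $(d-C\ell^2/n)Y_i\ge Y_i$, because $\ell^2/n\le\delta/\Lambda$. Thus, for $s>0$,
\[
\bE\big[e^{-sY_{i+1}}\mid\text{past}\big]\le e^{-(1-e^{-s})Y_i}\le e^{-sY_i/(1+s)}.
\]
Let $i_0=\lceil4\ell^2/(Kj)\rceil\le j$. The stopped process $\exp(-Y_i/(2i_0-i))$, $0\le i\le i_0$, is then a supermartingale. If the set is thin, some $Y_i$ with $i\le i_0$ is smaller than $j/4$ before stopping. By the maximal inequality, this has probability at most $e^{-j/(4i_0)}\le e^{-cK}$.

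If (d) fails at $v$, then $v$ lies on $j$ distinct thin paths with $j$ vertices, each of which extends by $k$ edges at both ends. Thinness is a decreasing event. The Harris, BK and Markov inequalities therefore bound the failure probability by
\[
j^{-1}nd^jq_k^2e^{-cK}\le C\Lambda K^6e^{-cK}=o(1).\qedhere
\]
\end{proof}

Inside the critical window there may be no complex component at all. For the Erd\H os--R\'enyi graph this is classical \cite{LPW}. We include a proof for our model.

\begin{proposition}\label{prop:window}
If $\Lambda$ is bounded, then for large $n$ the probability that $G$ has no complex component is bounded away from zero.
\end{proposition}

\begin{proof}
Constants here may depend on the bound for $\Lambda$. Let $d_1=1-\alpha_1n^{-1/3}$, and let $G_1$ have edge probabilities $p_{uv}d_1/d$. By \eqref{eq:bicycle}, applied with $d_1$, we can fix $\alpha_1\ge1$ so that $G_1$ has a complex component with probability at most $1/10$. We can couple $G\subseteq G_1\cup G_2$, where $G_2$ is an independent Erd\H os--R\'enyi graph with edge probability $p'=\alpha_2n^{-4/3}$ and $\alpha_2$ is a constant.

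For $0<\alpha<1$, call a component of $G_1$ \emph{heavy} if it contains a cycle or has more than $\alpha n^{2/3}$ vertices, and \emph{light} otherwise. The component of a given vertex has expected size at most $\sum_id_1^i\le n^{1/3}$. The expected number of vertices connected to a cycle is at most $r(\sum_id_1^i)^2\le rn^{2/3}$. So the number $Z$ of vertices in heavy components has mean at most $Cn^{2/3}/\alpha$. Let $\chi$ be the sum of the squared sizes of the light components. With $j=\lceil\sqrt\alpha\,n^{1/3}\rceil$, Lemma~\ref{lem:arm} gives
\[
\bE\chi\le n\big(j+\alpha n^{2/3}q_j\big)\le C\sqrt\alpha\,n^{4/3}.
\]
Fix $\alpha$ small. With probability at least $1/2$, the graph $G_1$ has no complex component, $p'\chi\le1/2$, and $p'Z^2\le C$.

Condition on such a $G_1$. Contract each light component to a vertex, and contract the union of the heavy components to one further vertex. The expected number of cycles formed by $G_2$ in the resulting multigraph, including loops and double edges, is at most $(1+p'Z^2)\sum_{i\ge0}(p'\chi)^i\le C$. By the Harris inequality there are none with probability at least $e^{-2C}$. In that case $G_2$ creates no new cycle and connects no two heavy components. So $G_1\cup G_2$, and hence $G$, has no complex component.
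\end{proof}

\section{The resolvent along the edge process}\label{sec:flow}

Fix $t$ satisfying \eqref{eq:t}, and put $\theta=1/t$, $\beta=d\theta^2\in[1/d_0,1)$ and $\eta=K^{-5}$. For a time $\tau\in[0,1]$, define
\[
\omega=1-\beta\tau,\qquad \lambda=n^{1/3}\omega,\qquad L=\frac{n^{1/3}}\omega,\qquad \varrho=\frac1{\omega\sqrt\lambda},\qquad \kappa=\frac K\lambda+\frac1{\lambda^{5/4}}.
\]
Here $\lambda$ measures the distance from the critical window, $L$ is the scale of the resolvent, and $\varrho$ is the rate at which errors accumulate. We will repeatedly use
\begin{equation}\label{eq:scales}
\frac{L^2}n=\frac1{\omega\lambda}=\frac\varrho{\sqrt\lambda},\qquad
\int_0^\tau\frac{\beta}{\omega\lambda^q}=\frac{\lambda(\tau)^{-q}-\lambda(0)^{-q}}q\quad(q>0).
\end{equation}
By \eqref{eq:t}, $\lambda\ge c(\log\Lambda)^{C_1}$. The exponents hidden in $\lesssim$ in this section do not depend on $C_1$. We choose $C_1$ so large that each term $\tO(\lambda^{-1/4})$ below is $o(1)$.

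Let every ordered pair $(u,v)\in[n]^2$ arrive at the times of an independent Poisson process of rate $p_{uv}/2$. Some arrivals will be rejected. Put
\[
M_\tau=I+\sum_{(u,v)}E_{uv}\Theta E_{uv}^\top+\theta\tau\bar A-(1-n^{-1/3})\Phi\Phi^\top,\qquad
\Theta=\frac1{t^2-1}\begin{pmatrix}1&-t\\-t&1\end{pmatrix},
\]
where $E_{uv}$ has columns $e_u,e_v$ and the sum runs over the arrivals accepted by time $\tau$. If these form a simple graph $\Gamma_\tau$, the first two terms add up to $H(t,\Gamma_\tau)/(t^2-1)$. While $M_\tau\succ0$, write
\[
R=R(\tau)=M_\tau^{-1},\qquad x_v=R_{vv}-1,\qquad m_v=(R^2)_{vv},\qquad a_v=|x_v|+m_v/L.
\]
Let $\bar x_b$ and $\bar m_b$ be the averages of $x$ and $m$ over $V_b$.

\begin{definition}
Using the values just before it occurs, call an arrival $(u,v)$ \emph{exceptional} if $a_ua_v>\eta^2$, or if both $|R_{uv}|>\eta$ and $\max\{|x_u|,|x_v|\}>\eta$. Call it \emph{resonant} if $|t-R_{uv}|<2\eta$. It is accepted if it is neither exceptional nor resonant.
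\end{definition}

We stop the process at the first time $\tau_*$ at which one of the inequalities
\begin{equation}\label{eq:boot}
\omega\bar m_b-1<\kappa,\qquad n^{1/3}|\bar x_b|<\kappa,\qquad \tr R^3<(r+2)L^3,\qquad \|x\|^2<L
\end{equation}
fails, and set $\tau_*=\infty$ if they hold on $[0,1]$ for all $b$. They hold at time zero, since
\[
R(0)=I+(n^{1/3}-1)\Phi\Phi^\top,\qquad (\Phi\Phi^\top)_{vv}=1/|V_{\sigma(v)}|.
\]

We first compute the effect of an arrival. An accepted pair has $|x_ux_v|\le\eta^2$ and $|R_{uv}|\le1+\eta$, the latter because $R_{uv}^2\le R_{uu}R_{vv}$. For such a pair, put
\[
\zeta=\frac1{(t-R_{uv})^2-x_ux_v}\in\Big(0,\frac1{3\eta^2}\Big],\qquad \xi=(t-R_{uv})\zeta.
\]
For a rejected pair, put $\zeta=\xi=0$. Since $\Theta^{-1}=-\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, the Woodbury formula shows that $R$ jumps by
\begin{equation}\label{eq:J}
J=J^{uv}=\xi\,(R_uR_v^\top+R_vR_u^\top)+\zeta\,(x_vR_uR_u^\top+x_uR_vR_v^\top),
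\end{equation}
where $R_u=Re_u$. This also holds when $u=v$.

An accepted arrival multiplies $\det M$ by $1/((t^2-1)\zeta)>0$. As $\Theta$ has only one negative eigenvalue, the new matrix has at most one nonpositive eigenvalue, and so it is positive definite. Between arrivals $\dot R=-\theta R\bar AR$, and the bound on $\tr R^3$ keeps the spectrum of $M$ away from zero. Hence $M_\tau\succ0$ for all $\tau\le\tau_*\wedge1$.

For every pair, accepted or not,
\begin{equation}\label{eq:coeff}
|\xi|+|\zeta|\lesssim1,\qquad |\xi-\theta|+|\zeta-\theta^2|\lesssim w_{uv}:=|R_{uv}|+a_ua_v.
\end{equation}
Indeed, a rejected pair has $w_{uv}\ge\eta^2$, while an accepted pair has $\zeta-\theta^2=\zeta\theta^2(2tR_{uv}-R_{uv}^2+x_ux_v)$ and $\xi-\theta=t(\zeta-\theta^2)-R_{uv}\zeta$.

For symmetric matrices $S$ and $Y$, define
\[
[S]=\|S\|_F+L^{1/2}\|\diag S\|,\qquad \|Y\|_R=\|R^{1/2}YR^{1/2}\|_F.
\]

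\begin{lemma}\label{lem:apriori}
Before $\tau_*$, we have $\|R\|\le CL$ and
\[
\|R\circ R\|\lesssim L,\qquad \|m\|^2\lesssim L^3,\qquad \|a\|^2\lesssim L,\qquad \|R\|_F+\|w\|_F\lesssim L\sqrt\lambda,\qquad [R^2]\lesssim L^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:boot}, $\|R\|\le CL$, $\tr R^4\le CL^4$ and $\|R\|_F^2\le2n/\omega=2\lambda L^2$. Split the vertices according to whether $|x_v|\le1$. On the first set, the corresponding block of $R\circ R$ has norm at most $2\|R\|$, by the Schur product theorem. On the second set, the block has trace at most $4\|x\|^2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\|R\circ R\|\lesssim L$.

On the first set, $m_v^2\le R_{vv}(R^3)_{vv}\le2(R^3)_{vv}$. On the second, $m_v\le\|R\|R_{vv}\le2\|R\||x_v|$. This bounds $\|m\|$, and the other estimates follow from the definitions.
\end{proof}

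If a function of $R$ has gradient $Y$, the first-order part of its drift is
\[
\cD(Y)=\frac12\sum_{u,v}p_{uv}\tr(YJ)-\theta\tr(YR\bar AR).
\]

\begin{lemma}\label{lem:drift}
Before $\tau_*$, for every symmetric $Y$ and $S=RYR$,
\begin{align}
\cD(Y)&=\theta^2\langle\bar Ax,\diag S\rangle+\tO(\varrho[S]/L),\label{eq:D}\\
\sum_{u,v}p_{uv}(\tr YJ)^2&\lesssim[S]^2/n,\label{eq:V}\\
\frac12\sum_{u,v}p_{uv}\tr(YJ^2)&=\theta^2\langle\bar Am,\diag S\rangle+\tO(\varrho[S]).\label{eq:second}
\end{align}
Moreover,
\begin{equation}\label{eq:crude}
[S]\lesssim L\|Y\|_R,\qquad |\cD(Y)|\lesssim\varrho\|Y\|_R,
\end{equation}
\begin{equation}\label{eq:Jnorm}
\|J\|_F\lesssim L,\qquad \sum_{u,v}p_{uv}\|J\|_F^4\lesssim L^6/n.
\end{equation}
\end{lemma}

\begin{proof}
Put $S^\sharp_{uv}=|S_{uv}|+|x_vS_{uu}|+|x_uS_{vv}|$, so that $\|S^\sharp\|_F\le2[S]$. Expand \eqref{eq:J}, and use \eqref{eq:coeff} and the bound $|x_ux_v|\le1$ for accepted pairs. This gives $|\tr YJ|\lesssim S^\sharp_{uv}$ and
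\begin{align*}
\tr(YJ)&=2\theta S_{uv}+\theta^2(x_vS_{uu}+x_uS_{vv})+\tO(w_{uv}S^\sharp_{uv}),\\
\tr(YJ^2)&=\big(\theta^2+\tO(w_{uv})\big)(S_{uu}m_v+S_{vv}m_u)+\tO\big(S^\sharp_{uv}(R^2)^\sharp_{uv}\big).
\end{align*}
Since $p_{uv}\le C/n$, we get \eqref{eq:V}. In $\cD(Y)$, the contribution of $2\theta S_{uv}$ cancels $\theta\tr(YR\bar AR)$. By Cauchy--Schwarz, the errors in \eqref{eq:D} and \eqref{eq:second} are respectively
\[
\tO\big(n^{-1}\|w\|_F[S]\big)\qquad\text{and}\qquad \tO\big(n^{-1}\|w\|_F\|m\|\,\|\diag S\|+n^{-1}[S][R^2]\big).
\]
Lemma~\ref{lem:apriori} and \eqref{eq:scales} give the stated bounds.

For \eqref{eq:crude}, note that $\|S\|_F\le\|R\|\|Y\|_R$ and that, for every vector $g$,
\[
|\langle g,\diag S\rangle|\le\|\Diag g\|_R\|Y\|_R,\qquad \|\Diag g\|_R^2=g^\top(R\circ R)g.
\]
Hence $\|\diag S\|\lesssim L^{1/2}\|Y\|_R$. For $g=\bar Ax$, the bounds \eqref{eq:boot} give $\|g\|_\infty\le d\kappa n^{-1/3}\lesssim L/n$. So $\|\Diag g\|_R\le\|g\|_\infty\|R\|_F\lesssim\varrho$, which bounds the main term in \eqref{eq:D}.

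Finally, an accepted pair has $a_ua_v\le1$, and so
\[
\|J\|_F\lesssim\sqrt{m_um_v}+|x_v|m_u+|x_u|m_v\lesssim L\sqrt{a_ua_v}.
\]
Together with $\|a\|^2\lesssim L$, this proves \eqref{eq:Jnorm}.
\end{proof}

\begin{proposition}\label{prop:flow}
With high probability, $\tau_*=\infty$, no arrival is exceptional, and $\Phi^\top R(1)\Phi\succeq\frac12n^{1/3}I$.
\end{proposition}

\begin{proof}
For a smooth function $X$ of $(\tau,R)$, let $\Delta_{uv}X$ be its jump at an arrival $(u,v)$, and let $\dot X$ be its derivative between arrivals. Put
\[
\cL X=\dot X+\frac12\sum_{u,v}p_{uv}\Delta_{uv}X,\qquad \cV X=\frac12\sum_{u,v}p_{uv}(\Delta_{uv}X)^2.
\]
By Dynkin's formula, $X-X(0)-\int\cL X$, stopped at $\tau_*$, is a martingale with second moment $\bE\int\cV X$. There is no integrability issue, since for fixed $n$ the stopped process $R$ is bounded.

In the first three steps we show that, with high probability, the inequalities \eqref{eq:boot} still hold at $\tau_*\wedge1$. By right-continuity, this forces $\tau_*=\infty$. Before $\tau_*$, we have for every $v$
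\begin{equation}\label{eq:Am}
\theta^2(\bar Am)_v\le\beta(1+\kappa)/\omega.
\end{equation}

\emph{Step 1: the block averages.} Let $I_b$ be the coordinate projection onto $V_b$. Since $0\preceq RI_bR\preceq R^2$, we have $[RI_bR]\lesssim L^2$. The jump of $\tr(I_bR^2)=|V_b|\bar m_b$ is $\tr(YJ)+\tr(I_bJ^2)$, where $Y=I_bR+RI_b$ satisfies
\[
\|Y\|_R\le2\big(\|R\|\tr R^3\big)^{1/2}\lesssim L^2.
\]
Lemma~\ref{lem:drift} and \eqref{eq:Am} give
\[
\cL\bar m_b\le\frac{\beta(1+\kappa)}\omega\bar m_b+\tO\Big(\frac{\varrho L^2}n\Big),\qquad \cV\bar m_b\lesssim\frac{L^6}{n^3}.
\]
Similarly, \eqref{eq:D} and \eqref{eq:V} with $Y=I_b$ give
\[
|\cL\bar x_b|\le\beta\kappa n^{-1/3}\bar m_b+\tO\Big(\frac{\varrho L}n\Big),\qquad \cV\bar x_b\lesssim\frac{L^4}{n^3}.
\]
Let $X$ be any of the $3r$ processes $\omega\bar m_b-1$ and $\pm n^{1/3}\bar x_b$. Since $\bar m_b\le(1+\kappa)/\omega$ and $\kappa^2\lesssim\lambda^{-2}$, these estimates yield
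\[
X(0)\le\frac K{\lambda(0)},\qquad \cL X\le\frac{\beta\kappa}\omega+\tO\Big(\frac1{\omega\lambda^{3/2}}\Big),\qquad \cV X\lesssim\frac1{\omega\lambda^3}.
\]
Apply Doob's inequality on each time interval on which $\lambda/\lambda(1)\in[2^i,2^{i+1}]$, and sum over $i\ge0$. With probability $1-\tO(\lambda(1)^{-1/2})$, the martingale part of $X$ never exceeds $\frac1{10}\lambda^{-5/4}$. On this event, \eqref{eq:scales} gives, for all $\tau\le\tau_*\wedge1$,
\[
X\le\frac K\lambda+\Big(\frac45+\frac1{10}\Big)\lambda^{-5/4}+\tO(\lambda^{-3/2})<\kappa.
\]

\emph{Step 2: the third moment.} The jump of $\tr R^3$ is $3\tr(R^2J)+3\tr(RJ^2)+\tr J^3$. We have $\|R^2\|_R\lesssim L^3$ and $\|R\|_R\lesssim L^2$. As $J$ is symmetric of rank at most two, $|\tr J^3|\le2|\tr J|\,\|J\|_F^2$. By Cauchy--Schwarz, \eqref{eq:V} with $Y=I$, and \eqref{eq:Jnorm},
\[
\sum_{u,v}p_{uv}|\tr J^3|\lesssim L^5/n\le\varrho L^3.
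\]
Also $|\tr(RJ^2)|+|\tr J^3|\lesssim L\|J\|_F^2$. Lemma~\ref{lem:drift} and \eqref{eq:Am} now give
\[
\cL\tr R^3\le\frac{3\beta(1+\kappa)}\omega\tr R^3+\tO(\varrho L^3),\qquad \cV\tr R^3\lesssim\frac{L^8}n.
\]
Since $\dot L=\beta L/\omega$, the process $X=L^{-3}\tr R^3$ satisfies $\cL X\lesssim\varrho$ and $\cV X\lesssim1/(\omega\lambda)$. Both bounds have integral $o(1)$, and $X(0)\le r+1$. By Doob's inequality, $X$ stays below $r+2$ with high probability.

\emph{Step 3: the diagonal.} The jump of $\|x\|^2$ is $2\tr(\Diag(x)J)+\sum_zJ_{zz}^2$. Since $\|\Diag x\|_R\lesssim L$, the first-order drift is $\tO(\varrho L)$. From \eqref{eq:J},
\[
J_{zz}^2\le1.1\,\zeta^2\big(x_v^2R_{zu}^4+x_u^2R_{zv}^4\big)+\tO(R_{zu}^2R_{zv}^2).
\]
The last term contributes $\tO(\|m\|^2/n)=\tO(\varrho L)$ to the drift. Put
\[
g_u=\sum_zR_{zu}^4=\big((R\circ R)^2\big)_{uu}\le\|R\circ R\|R_{uu}^2\lesssim LR_{uu}^2.
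\]
It remains to bound $1.1\sum_{u,v}p_{uv}\zeta^2x_v^2g_u$.

An accepted pair with $|R_{uv}|>\eta$ has $|x_u|,|x_v|\le\eta$. Then $g_u\lesssim L$, and for given $v$ there are at most $m_v/\eta^2\lesssim L$ choices of $u$. These pairs contribute $\tO(L^3/n)=\tO(\varrho L)$.

All other pairs have $\zeta^2\le1.01\,\theta^2$. We have $R_{zu}^4\le1.01R_{zu}^2$ unless $\max\{x_z,x_u\}>10^{-3}$. The sum of $R_{zu}^4$ over these remaining $(z,u)$ is at most $2\sum_{u:\,x_u>10^{-3}}g_u\lesssim L\|x\|^2\le L^2$. Hence
\[
(\bar Ag)_v\le1.01(\bar Am)_v+\tO(L^2/n)\le1.02\,d/\omega.
\]
Altogether,
\[
\cL\|x\|^2\le\frac{5\beta}{4\omega}\|x\|^2+\tO(\varrho L).
\]
So the nonnegative process $X=\lambda^{1/4}\|x\|^2/L=n^{-1/4}\omega^{5/4}\|x\|^2$ satisfies $\cL X\lesssim1/(\omega\lambda^{1/4})$. As $X(0)=o(1)$, we get $\bE X(\tau_*\wedge1)=o(1)$. By Markov's inequality, $\|x\|^2<L$ at $\tau_*\wedge1$ with high probability.

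\emph{Step 4: the remaining assertions.} Before $\tau_*$, exceptional arrivals occur at rate at most
\[
\frac Cn\Big(\eta^{-4}\|a\|^4+\eta^{-3}\sum_u|x_u|m_u\Big)\lesssim\frac{L^2}n,
\]
which has integral $o(1)$. Next, fix a deterministic vector $\phi\ne0$, and let $X=\phi^\top R\phi/\phi^\top R(0)\phi$. Since $\|\phi\phi^\top\|_R=\phi^\top R\phi$, Lemma~\ref{lem:drift} gives $|\cL X|\lesssim\varrho X$ and $\cV X\lesssim X^2/(\omega\lambda)$. Stopping also when $X\ge2$ and applying Doob's inequality, we obtain $X(1)\to1$ in probability. Taking $\phi=\phi_i+\phi_j$ for all $i,j$ shows that $n^{-1/3}\Phi^\top R(1)\Phi\to I$ in probability.
\end{proof}

\section{Counting negative eigenvalues at the shifted parameter}

We now return to the graph $G$. The main point is that edges are rejected only in $U$, which carries no negative eigenvalue.

\begin{proposition}\label{prop:forms}
Let $t$ satisfy \eqref{eq:t}, and put $\cH=H(t,G)/(t^2-1)$. With high probability, the following hold.
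\begin{enumerate}
\item[(a)] Every $f$ that vanishes on $U$ satisfies
\[
f^\top\cH f\ge\sum_i\big(1-n^{-1/3}-\mu_i/t\big)\langle\phi_i,f\rangle^2.
\]
\item[(b)] There is a linear map $y\mapsto f_y$ from $\bR^r$ to the vectors vanishing on $U$ such that, uniformly over unit vectors $y$,
\[
f_y^\top\cH f_y\le\sum_i\big(1+n^{-1/3}-\mu_i/t\big)y_i^2,\qquad \|f_y\|^2\le\frac C{|t|-\sqrt d},\qquad \|\Phi^\top f_y-y\|=o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The multigraph of all arrivals is simple with probability
\[
\prod_ue^{-p_{uu}/2}\prod_{u<v}(1+p_{uv})e^{-p_{uv}}\ge c.
\]
So Proposition~\ref{prop:flow} remains true conditionally on this event. Under the conditioning, edges are independent with probabilities $p_{uv}/(1+p_{uv})$. The relative entropy with respect to the SBM is $O(\sum p_{uv}^3)=O(1/n)$, so the total variation distance is $o(1)$. We may therefore assume that the graph of all arrivals is $G$, and that the conclusions of Proposition~\ref{prop:flow} and, in the near-critical case, Proposition~\ref{prop:geometry} hold.

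Suppose that an arrival $(u,v)$ with $u\notin U$ is rejected at time $\tau$. Let $R$, $M$ and the accepted graph $\Gamma$ refer to the moment before it. The arrival is resonant and not exceptional, so $|x_u|,|x_v|\le\eta$. For $\psi=e_u-\sgn(t)e_v$, it follows that
\begin{equation}\label{eq:res}
0\le\psi^\top R\psi\le6\eta-2(|t|-1).
\end{equation}
This is impossible if $\delta>K^{-4}$, so assume that the model is near-critical.

The ball of radius $4k$ about $u$ in $\Gamma\subseteq G-uv$ is a tree that does not contain $v$. Define $F$ on it as follows. Put $F_u=1$. Moving away from $u$, let $F$ decrease by $1/(2\ell)$ along each edge of $\cT_u$ and stay constant along every other edge. Then $0\le F\le1$, and $F$ vanishes from distance $2k$ on. Put $f_z=t^{-\dist(u,z)}F_z$ on the ball and $f_z=0$ elsewhere. The tree $\cT_u$ has at most $2\ell K$ edges, so \eqref{eq:leaf} with $V_0=\{u\}$ gives
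\[
\frac{f^\top H(t,\Gamma)f}{t^2-1}\le1+\frac K{2\ell\delta}\le K^3.
\]
Moreover, $\theta\tau\bar A-(1-n^{-1/3})\Phi\Phi^\top\preceq2\delta\Phi\Phi^\top$. By \eqref{eq:l1} and Proposition~\ref{prop:geometry}(b), $2\delta\|\Phi^\top f\|^2\le C\Lambda^{-1/3}$. Hence $f^\top Mf\le2K^3$, and \eqref{eq:res} gives the contradiction
\[
1=\langle\psi,f\rangle^2\le(\psi^\top R\psi)(f^\top Mf)\le12\eta K^3<1.
\]
Thus $G$ and $\Gamma_1$ agree outside $U$, and (a) follows from $M_1\succ0$.

For (b), let $\Sigma=\Phi^\top R(1)\Phi$ and $f=R(1)\Phi\Sigma^{-1}y$. Then
\[
\Phi^\top f=y,\qquad f^\top M_1f=y^\top\Sigma^{-1}y\le2n^{-1/3},\qquad \|f\|^2\le\|R(1)\|\,f^\top M_1f\le\frac C{1-\beta}.
\]
These give the first two bounds in (b) for $f$ and the graph $\Gamma_1$. Let $f_y$ be $f$ with its entries on $U$ set to zero. By Lemma~\ref{lem:leaf} and Proposition~\ref{prop:geometry}(a), this does not increase the quadratic form. Finally, \eqref{eq:l1} gives
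\[
\|\Phi^\top f_y-y\|^2\le\frac{|U|\,\|f\|^2}{\pi_0n}\le C\Lambda^{-2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The components in $U$ contribute no negative eigenvalue, so we restrict to vectors vanishing on $U$. By Proposition~\ref{prop:forms}(a), the form is nonnegative on those orthogonal to every $\phi_i$ with $\mu_i/t>1-n^{-1/3}$. By (b), it is negative at $f_y$ for every nonzero $y$ supported on $\{i:\mu_i/t>1+n^{-1/3}\}$. The min--max principle gives both bounds.
\end{proof}

Under \eqref{eq:gap}, the two bounds agree on a range of $t$. With high probability,
\begin{equation}\label{eq:shifted}
N\big(\pm(\sqrt d+\gamma)\big)=r_\pm\qquad\text{for any given }\gamma\in\big[n^{-1/3}(\log\Lambda)^{C_1},\,\epsilon_0\delta/2\big].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:vectors}]
For unit $y$ supported on $\{i:\pm\mu_i>\sqrt d\}$, Proposition~\ref{prop:forms}(b) gives $f_y^\top\cH f_y\le-c\delta$ and $\|f_y\|^2\le C/\delta$. In view of \eqref{eq:shifted}, every negative eigenvalue of $\cH$ is therefore at most $-c\delta^2$. By Lemma~\ref{lem:leaf}, $g$ is supported on the union $W$ of the complex components. This set is disjoint from $U$, and we have seen that $|W|/(\delta n)$ is tight. Part (a) now gives
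\[
-c\delta^2\ge g^\top\cH g\ge-2\delta\sum_{i:\,\pm\mu_i>\sqrt d}\langle\phi_i,g\rangle^2.\qedhere
\]
\end{proof}

\section{Passing from the shifted parameter to \texorpdfstring{$\pm\sqrt d$}{the threshold}}

From now on we work on $G-U$, and we fix a sign $\varsigma\in\{+,-\}$.

In the near-critical case, delete all vertices of degree at most one, and repeat this for $2k$ rounds in total. Let $V_0$ be the set that remains. A vertex survives $j$ rounds exactly when it is the midpoint of a nonbacktracking walk of length $2j$. Since $G-U$ has girth greater than $10k$, the set $V_0$ consists of the midpoints of paths of length $4k$.

Let $V'$ be the union of the components that meet $V_0$. It consists of $V_0$ and pendant trees of height at most $2k$. Every other component is a tree of diameter less than $4k$, in which we choose a root. Let $h(v)$ be the distance from $v$ to $V_0$ or to the root. If $h(v)\ge1$, let $v^-$ be the parent of $v$. A path of length $h(v)\le4k$ starts at $v$, so Lemma~\ref{lem:arm} gives $\bE\|h\|^2\le n\sum_{j\le4k}2jq_j\le Cnk$. Hence, with high probability,
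\begin{equation}\label{eq:h}
\|h\|^2\le n/\delta.
\end{equation}
If the model is not near-critical, we take $V_0=V'=[n]$ and $h=0$.

\begin{definition}
For $1\le s\le d$ and a vector $F$ on $G-U$, put
\[
(T_sF)_v=(\varsigma s)^{-h(v)}F_v,\qquad \cQ_s(F)=(T_sF)^\top H(\varsigma s,G)\,T_sF.
\]
\end{definition}

Since $d^{\max h}=1+o(1)$, we have $\frac12\|F\|\le\|T_sF\|\le\|F\|$. Let $d_v$ be the degree of $v$ in $G[V_0]$. Lemma~\ref{lem:leaf}, applied to $V_0$ together with the roots, gives
\begin{equation}\label{eq:Q}
\begin{split}
\cQ_s(F)={}&s\sum_{uv\in E(G[V_0])}(F_u-\varsigma F_v)^2+\sum_{v\in V_0}\big((s-1)^2-(s-1)(d_v-2)\big)F_v^2\\
&+(s^2-1)\sum_{v\text{ a root}}F_v^2+\sum_{h(v)\ge1}s^{2-2h(v)}(F_v-F_{v^-})^2.
\end{split}
\end{equation}
In particular, $\cQ_1(F)\ge\sum_{uv\in E(G-U)}(|F_u|-|F_v|)^2$.

\begin{lemma}\label{lem:compare}
With high probability, for all $s\in[1,d]$ and all $F$ supported on $V'$,
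\begin{align}
\cQ_s(F)&\ge\tfrac12\cQ_1(F)-\tO(\delta^3)\|F\|^2,\label{eq:coercive}\\
\partial_s^2\cQ_s(F)&\le\delta^{-2}\cQ_1(F)+\tO(\delta)\|F\|^2.\label{eq:curv}
\end{align}
\end{lemma}

\begin{proof}
If the model is not near-critical, then $1\lesssim\delta$, and with high probability all degrees are at most $\log n\le K$. Both bounds are then immediate from \eqref{eq:Q}.

In the near-critical case, assume the conclusions of Proposition~\ref{prop:geometry}. For $v\in V_0$, let $\mathcal E_v$ be the sum of $(|F_u|-|F_z|)^2$ over the edges $uz$ of $B(v,\ell)$. Cauchy--Schwarz along a path gives $F_v^2\le2F_z^2+2\ell\mathcal E_v$ for every $z\in B(v,\ell)$. Averaging over $z$ and using part (d), we get
\begin{equation}\label{eq:point}
F_v^2\le\frac{2K}{\ell^2}\sum_{z\in B(v,\ell)}F_z^2+2\ell\,\mathcal E_v.
\end{equation}

We next bound the overlap of these balls. Fix $z\notin U$. Every $v\in V_0\cap B(z,2\ell)$ belongs to $\cT_z$, since one of its two arms of length $2k$ leads away from $z$. By part (c), $\cT_z$ has at most $K$ vertices on each level and at most $K+1$ leaves. In a tree with at least one edge, $\sum_v(\deg v-2)_+$ is the number of leaves minus two. Therefore
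\[
|V_0\cap B(z,\ell)|\le2K\ell,\qquad \sum_{v\in V_0\cap B(z,\ell)}(d_v-2)_+\le K.
\]
Summing \eqref{eq:point} with these two weights gives
\begin{align*}
\sum_{v\in V_0}F_v^2&\le\frac{4K^2}\ell\|F\|^2+4K\ell^2\cQ_1(F),\\
\sum_{v\in V_0}(d_v-2)_+F_v^2&\le\frac{2K^2}{\ell^2}\|F\|^2+2K\ell\,\cQ_1(F).
\end{align*}
Insert the second bound in \eqref{eq:Q}. Since $1/\ell\lesssim\delta$, $K\ell\delta=o(1)$ and $s^{2-2h(v)}=1-o(1)$, we obtain \eqref{eq:coercive}. Also $\partial_s^2\cQ_s(F)\le2\sum_{v\in V_0}F_v^2+16k^2\cQ_1(F)$. As $8K\ell^2+16k^2\le\delta^{-2}$, the first bound gives \eqref{eq:curv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Proposition~\ref{prop:window} and Lemma~\ref{lem:leaf}. In part (i), the value of $N(\pm(\sqrt d+\epsilon\delta))$ is given by \eqref{eq:shifted}, since $\delta\Lambda^{-1/3}=n^{-1/3}$. The lower bound on the spectrum follows from \eqref{eq:coercive}, since the form is nonnegative outside $V'$.

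It remains to prove that $N_{\epsilon\delta^3}(\varsigma s_0)=r_\varsigma$ for $s_0=\sqrt d$. As promised in Remark~\ref{rem:plugin}, we allow any $s_0$ with $|s_0-\sqrt d|\le n^{-1/3}$. The events used below do not depend on $s_0$.

\emph{Upper bound.} Let $s_*=\sqrt d+n^{-1/3}(\log\Lambda)^{C_1}$ and $\vartheta=(s_0-1)/(s_*-1)\in(0,1)$. For $F$ supported on $V'$, linear interpolation gives an $s\in[1,s_*]$ with
\[
\cQ_{s_0}(F)=\vartheta\cQ_{s_*}(F)+(1-\vartheta)\cQ_1(F)-\tfrac12(s_0-1)(s_*-s_0)\,\partial_s^2\cQ_s(F).
\]
Here $s_0-1\le\delta$ and $1-\vartheta\ge(s_*-s_0)/\delta$. So the middle term absorbs the multiple of $\cQ_1(F)$ coming from \eqref{eq:curv}, and
\[
\vartheta\cQ_{s_*}(F)\le\cQ_{s_0}(F)+\tO(\delta^3\Lambda^{-1/3})\|F\|^2.
\]
Suppose that $T_{s_0}F\neq0$ lies in the spectral subspace of $H(\varsigma s_0,G)$ below $-\epsilon\delta^3$. Then $F$ is supported on $V'$ and $\cQ_{s_0}(F)\le-\frac14\epsilon\delta^3\|F\|^2$. If $C_0$ is large, \eqref{eq:eps} forces $\cQ_{s_*}(F)<0$. Hence, by \eqref{eq:shifted},
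\[
N_{\epsilon\delta^3}(\varsigma s_0)\le N(\varsigma s_*)=r_\varsigma.
\]

\emph{Lower bound.} Let $\gamma=\delta K^{-C_2}$, where $C_2$ is a large absolute constant. The exponents hidden in $\lesssim$ below do not depend on $C_2$. Put $s_1=\sqrt d+\gamma$ and $s_2=\sqrt d+2\gamma$. For a unit vector $y$ supported on $\{i:\varsigma\mu_i>\sqrt d\}$, condition \eqref{eq:gap} gives
\[
\Psi(y):=\delta\sum_i\big(|\mu_i|/\sqrt d-1\big)y_i^2\in[c\delta^2,\delta^2].
\]
Take $f_y$ from Proposition~\ref{prop:forms}(b) at $t=\varsigma s_1$, and let $F=T_{s_1}^{-1}f_y$. Then $\|F\|^2\le C/\gamma$. Since $|s_2^{-h}-s_1^{-h}|\le\gamma h$, the bounds \eqref{eq:l1} and \eqref{eq:h} give
\[
\|\Phi^\top(T_{s_2}F-f_y)\|\le\frac{\gamma\|h\|\,\|F\|}{\sqrt{\pi_0n}}\le C\sqrt{\gamma/\delta}=o(1).
\]
Thus $\Phi^\top T_{s_2}F=y+o(1)$. Now apply Proposition~\ref{prop:forms}(b) at $\varsigma s_1$ and Proposition~\ref{prop:forms}(a) at $\varsigma s_2$. In the latter, the coefficients with $\varsigma\mu_i\le\sqrt d$ are nonnegative, and the others are $O(\delta)$. We obtain
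\begin{equation}\label{eq:two}
\cQ_{s_1}(F)\le-\Psi(y)+C\gamma\delta,\qquad \cQ_{s_2}(F)\ge-\Psi(y)-C\gamma\delta-o(\delta^2).
\end{equation}

Write $F=F'+F''$, where $F'$ is the restriction to $V'$. The form $\cQ_s$ splits accordingly, and \eqref{eq:Q} shows that
\begin{equation}\label{eq:trees}
0\le\cQ_{s_2}(F'')\le\frac{s_2^2-1}{s_1^2-1}\,\cQ_{s_1}(F'')=(1+o(1))\cQ_{s_1}(F'').
\end{equation}
In particular $\cQ_{s_1}(F')\le\cQ_{s_1}(F)<0$. By \eqref{eq:coercive}, $\cQ_1(F')\lesssim\delta^3/\gamma$. By \eqref{eq:curv}, it follows that $\partial_s^2\cQ_s(F')\lesssim\delta/\gamma$ on $[1,d]$.

We extrapolate from $s_1$ and $s_2$ to $s_0$. With $\nu=(s_1-s_0)/\gamma=1+o(1)$,
\[
\cQ_{s_0}(F')\le(1+\nu)\cQ_{s_1}(F')-\nu\cQ_{s_2}(F')+2\gamma^2\max_s\partial_s^2\cQ_s(F').
\]
By \eqref{eq:trees}, replacing $F'$ by $F$ in the first two terms can only increase the right side. So \eqref{eq:two} gives
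\[
\cQ_{s_0}(F')\le-\Psi(y)+\tO(\gamma\delta)+o(\delta^2)\le-c\delta^2
\]
if $C_2$ is large. The map $y\mapsto T_{s_0}F'$ is linear, and it is injective by this bound. Its image is an $r_\varsigma$-dimensional space on which the Rayleigh quotient of $H(\varsigma s_0,G)$ is at most $-c\delta^2\gamma=-c\delta^3K^{-C_2}$. For $C_0>2C_2$, we conclude that $N_{\epsilon\delta^3}(\varsigma s_0)\ge r_\varsigma$.

Finally, suppose that $\inf_n\delta>0$, and take $\gamma$ to be a small constant instead. Now $U=\emptyset$ and $h=0$, so $F=F'=T_{s_2}F=f_y$. The bounds \eqref{eq:two} still hold, and $\partial_s^2\cQ_s(F)=2\|F\|^2\le C/\gamma$. The same extrapolation gives $\cQ_{s_0}(F)\le-\Psi(y)+C\gamma+o(1)\le-c$. Hence $H(\varsigma s_0,G)$ has $r_\varsigma$ eigenvalues below a negative constant, and \eqref{eq:main} extends to all sufficiently small constant $\epsilon$ and to the values in between.
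\end{proof}

\end{document}
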